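# The Price of a Narrow Drift in Neural Schrödinger-Föllmer Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study neural Schrödinger-Föllmer samplers in $d$ dimensions whose drift is read out linearly from $r<d$ hidden units, allowing any depth and new weights at every step. For regular models with a Gaussian prior, fixed $d$ and $N\to\infty$ observations, the best such sampler misses the log evidence by $\frac d2(\frac dr-1)\ln N+O(1)$. Near-minimisers of the control objective have an explicit Gaussian limit, whose principal variances exceed the posterior's by an average factor of exactly $d/r$. We solve the problem for every positive definite quadratic terminal cost. For smooth, strongly convex costs with enough symmetry, the optimum is the posterior tempered to the power $r/d$. For all smooth, strongly convex costs, cycling the read-out and reweighting the objective removes the bias as the depth grows.

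## 1 Introduction

A posterior can be sampled in finite time by adding a suitable drift to Brownian motion, and this drift solves a stochastic control problem (Föllmer, 1985; Dai Pra, 1991). Vargas et al. (2022) turn this into a method for Bayesian learning, the neural Schrödinger-Föllmer sampler (N-SFS). Their Corollary 1 says that the unrestricted minimiser of the control objective samples exactly. Their Corollary 2, which builds on Tzen and Raginsky (2019), bounds the error of a sufficiently large network under Euler-Maruyama (EM) discretisation. They interpret the number of steps as the depth of a ResNet.

The networks in that paper are narrow. The main drift architecture ends in a linear map out of a hidden layer of default width $20$, while the posteriors have up to $62006$ dimensions. This map is shared between steps, so outside one fixed subspace the samples are shifted Brownian noise.

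The natural repair is to give each step its own weights. A deep flow can then act in every direction, and for the convex targets considered below even width one can approximate the posterior. We ask whether the guarantees extend to such flows. They do not, because the objective prefers a different distribution, which we identify.

**Contributions:**

- For symmetric, smooth, strongly convex terminal costs, the optimal width-$r$ sampler targets the posterior tempered to the power $r/d$ (Theorem 1).
- For all positive definite quadratic costs, we find the optimal value and the limiting law (Theorem 2).
- For regular models with a Gaussian prior and fixed $d$, we prove a Bernstein-von Mises theorem with average variance inflation $d/r$, and find the variational gap up to $o(1)$ (Theorem 3). Neither symmetry nor convexity is needed.
- For classification models with a fixed isotropic Gaussian prior and initial loss $O(N)$, training can substantially change the variance in only $O(\sqrt{rN}+r)$ directions (Theorem 4).

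### 1.1 Notation

Rescaling the parameter, we set the diffusion coefficient to $\gamma=1$. Let $B$ be a $d$-dimensional Brownian motion with respect to some filtration. A *control* is a progressively measurable process $u$ with $\mathbb E\int_0^1|u_t|^2dt<\infty$. It generates
$$\Theta_t=\int_0^tu_s\,ds+B_t .$$
We write $\bar u_t=\mathbb Eu_t$ and $v_t=u_t-\bar u_t$. Time integrals without limits run over $[0,1]$. Throughout, $1\le r<d$ and $\alpha=r/d$.

### 1.2 Schrödinger-Föllmer Samplers

Given data $\mathbf X$, the terminal cost and the N-SFS objective are
$$g(\theta)=-\ln\frac{p(\mathbf X|\theta)p(\theta)}{\mathcal N(\theta|0,I)},\qquad J(u)=\mathbb E\Big[\frac12\int|u_t|^2dt+g(\Theta_1)\Big].$$
Let $\mathcal Z$ be the evidence. The *variational gap* $J(u)+\ln\mathcal Z$ is nonnegative and vanishes at the Föllmer drift.

#### 1.2.1 Low-Rank Samplers

Approximations that update the prior on one fixed subspace are well understood (Zahm et al., 2022). Karimian et al. (2026) give matching bounds on the number of directions that a truncated diffusion sampler must retain.

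Changing the subspace between layers restores expressivity, as shown for lazy maps by Brennan et al. (2020) and for one-neuron ODE flows by Ruiz-Balet and Zuazua (2024). Those results concern the terminal law alone, whereas $J$ also charges for the path. Smith et al. (2026) study an approximation gap for a different restricted family of SDEs. We know of no earlier determination of the gap, or of the optimal law, for narrow drifts with time-varying weights.

#### 1.2.2 Variational Asymptotics and Scheduling

Mean-field inference underestimates variances in regular models (Wang and Blei, 2019), and its evidence bound agrees with BIC to leading order (Zhang and Yang, 2023). Narrow drifts differ in both respects.

Our upper bounds use the classical relaxation of controls by fast switching (Warga, 1972), which Le Ny et al. (2011) applied to sensor scheduling. The allocation in Section 2.2 is an analogue of the level algorithm for processor scheduling (Horvath et al., 1977). It is also classical that the weight on the control energy acts as a temperature (Kappen, 2005). Here a constraint on width produces that weight.

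## 2 Stochastic Control with a Narrow Drift

**Definition 1.** A control has *width at most $r$*, written $u\in\mathcal U_r$, if $\operatorname{rank}\operatorname{Cov}(u_t)\le r$ for almost every $t$. We set $J_r=\inf_{u\in\mathcal U_r}J(u)$.

This class contains every control $u_t=A_th_t+c_t$ with deterministic $A_t\in\mathbb R^{d\times r}$ and $c_t\in\mathbb R^d$, and arbitrary adapted features $h_t\in\mathbb R^r$. The features may come from any network, may have memory, and may be batch normalised. EM schemes on any grid are included as piecewise constant controls.

Our lower bounds on $J$ apply to all these architectures. Our limit laws concern near-minimisers over the whole of $\mathcal U_r$. In Theorems 1–3, the value $J_r$ is approached by EM schemes with Markov drifts, and in Theorems 2 and 3 these drifts are affine.

### 2.1 Width Acts as a Temperature

We call $g$ *smooth and strongly convex* if $g\in C^2$ and
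$$\kappa I\preceq\nabla^2g\preceq\kappa'I,\qquad 0<\kappa\le\kappa'<\infty. \tag{1}$$
For $\beta\in(0,1]$ and a law $\mu$ with mean $\bar\mu$, define
$$F_\beta(\mu)=\int g\,d\mu+\frac12|\bar\mu|^2+\frac1\beta D_{\rm KL}\big(\mu\,\|\,\mathcal N(\bar\mu,I)\big).$$
Under (1), its unique minimiser (see Appendix B) is
$$\pi_\beta\propto e^{-\beta g}\,\mathcal N(m_\beta,I),\qquad m_\beta=(1-\beta)\bar\pi_\beta .$$
In particular, $\pi_1$ is the posterior.

**Theorem 1.** *Assume (1). Then $J_r\le F_\alpha(\pi_\alpha)$. Suppose also that either*

*(a) $g(\theta)=\sum_if(\theta_i)$ for a single function $f$, or*

*(b) $g$ is invariant under a group of orthogonal maps acting irreducibly on $\mathbb R^d$, such as the signed permutations.*

*Then $J_r=F_\alpha(\pi_\alpha)$, and every $u\in\mathcal U_r$ satisfies*
$$W_2^2(\operatorname{Law}\Theta_1,\pi_\alpha)\le\frac2\kappa\big(J(u)-J_r\big).$$

In case (b) we have $m_\alpha=0$. With the prior $\mathcal N(0,I)$, successful training therefore produces samples from the density proportional to
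$$p(\mathbf X|\theta)^{r/d}\,p(\theta).$$

The mechanism is time sharing. Each direction is steered for a fraction $r/d$ of the time, so it must be pushed $d/r$ times as hard, which multiplies the energy by $d/r$. The theorem shows that no other use of the $r$ units does better.

### 2.2 Gaussian Targets

Without symmetry, the directions compete for the $r$ units. Given $s_1,\dots,s_d>0$ and $\tau>0$, choose a level $\nu$ such that
$$a_i(\tau)=\min\{(\nu-s_i)_+,\tau\}\quad\text{satisfies}\quad\sum_ia_i(\tau)=r\tau,\qquad\text{and put}\quad k_i(\tau)=s_i+a_i(\tau). \tag{2}$$
Each $a_i$ is monotone in $\nu$, so its value does not depend on which such level is chosen. Set $a_i(0)=0$. In the optimal schedule, direction $i$ is steered for $a_i(\tau)$ of the last $\tau$ units of time.

**Theorem 2.** *Let $g(\theta)=\frac12\langle\theta-\hat\theta,S^{-1}(\theta-\hat\theta)\rangle$, where $S=\operatorname{diag}(s_i)\succ0$ in some orthonormal basis. Let $z=(I+S)^{-1}\hat\theta$ be the posterior mean. Then*
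$$J_r=\frac12\langle\hat\theta,z\rangle+\frac12\sum_i\int_0^1\frac{d\tau}{k_i(\tau)} .$$
*Along every minimising sequence in $\mathcal U_r$, the law of $\Theta_1$ converges in total variation to*
$$\mathcal N\Big(z,\ \operatorname{diag}\Big(s_i^2\int_0^1\frac{d\tau}{k_i(\tau)^2}\Big)\Big).$$

### 2.3 Regular Bayesian Models

Fix $d$ and a sequence of datasets, and let $L_N(\theta)=-N^{-1}\ln p(\mathbf X_N|\theta)$. We call the model *regular* if there is a point $\theta_0$ for which the following hold.

- **(R1)** $L_N\to L$ in $C^2$ near $\theta_0$, with $\nabla L(\theta_0)=0$ and $\mathcal I=\nabla^2L(\theta_0)\succ0$.
- **(R2)** For each $\delta>0$, $\ \liminf_N\inf_{|\theta-\theta_0|\ge\delta}\big(L_N(\theta)-L_N(\theta_0)\big)>0$.
- **(R3)** $L_N$ is continuous, and $|L_N(\theta)|\le Ce^{C|\theta|}$ uniformly in $N$.

These are the usual conditions for Laplace's method, together with a growth bound. Let $\hat\theta_N$ be the maximum likelihood estimator. Under the posterior, $\sqrt N(\theta-\hat\theta_N)$ converges to $\mathcal N(0,\mathcal I^{-1})$.

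**Theorem 3.** *Consider a regular model with any fixed nondegenerate Gaussian prior. Write $\mathcal I^{-1}=\operatorname{diag}(s_i)$ in an orthonormal eigenbasis and define $k_i$ by (2). Then*
$$J_r+\ln\mathcal Z=\frac12\sum_i\int_0^N\frac{d\tau}{k_i(\tau)}-\frac12\ln\det(N\mathcal I)+o(1)=\frac d2\Big(\frac dr-1\Big)\ln N+O(1).$$
*If $u^N\in\mathcal U_r$ and $J(u^N)-J_r\to0$, then in total variation*
$$\operatorname{Law}\big(\sqrt N(\Theta_1-\hat\theta_N)\big)\to\mathcal N(0,\Sigma_r),\qquad\Sigma_r=\operatorname{diag}\Big(s_i^2\int_0^\infty\frac{d\tau}{k_i(\tau)^2}\Big).$$
*Moreover, for every $\mathcal I$,*
$$\Sigma_r\succ\mathcal I^{-1}\qquad\text{and}\qquad\frac1d\operatorname{tr}(\mathcal I\Sigma_r)=\frac dr .$$

Even $r=d-1$ therefore gives an unbounded gap, and near-minimisers whose error does not vanish, however deep the flow.

### 2.4 High-Dimensional Models

The next bound is non-asymptotic and applies to Bayesian neural network classifiers. It assumes only that training does no worse than the initialisation $u=0$ used by Vargas et al.

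**Theorem 4.** *Let the prior be $\mathcal N(0,\sigma^2I)$ with $\sigma\ge1$. Suppose that $\ell(\theta)=-\ln p(\mathbf X|\theta)\ge0$ and $\ell_0=\mathbb E\ell(B_1)<\infty$. If $u\in\mathcal U_r$ and $J(u)\le J(0)$, then the principal standard deviations $\mathrm{sd}_i$ of $\Theta_1$ satisfy*
$$\sum_{i=1}^d|\mathrm{sd}_i-1|\le\sigma\sqrt{2r\ell_0}+2(\sigma^2-1)r .$$

The restriction $\sigma\ge1$ says that the prior is at least as wide as the reference Gaussian, as in the classification networks of Vargas et al. The summary in the introduction is to be read with this restriction.

Take $\sigma$ fixed and $\ell_0=O(N)$. When $d\gg\sqrt{rN}+r$, all but a vanishing fraction of the standard deviations stay close to that of the injected noise.

## 3 Connections Between Narrow Drifts and Tempered Variational Inference

The functional $F_1$ is the negative ELBO. Theorem 1 says that a narrow flow performs variational inference with the correct penalty on the mean, but with $d/r$ times the correct penalty on the shape. This suggests the reweighted objective
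$$J^\omega(u)=\mathbb Eg(\Theta_1)+\frac12\int|\bar u_t|^2dt+\frac\omega2\,\mathbb E\int|v_t|^2dt,$$
for which $J^1=J$.

Divide $[0,1]$ into $n$ equal blocks. Within each block, let the *cyclic schedule* $P^n_t$ project for equal times onto each of the $d$ cyclic windows of $r$ consecutive coordinates.

**Corollary 1.** *Assume (1), with no symmetry, and fix $\omega\in[\alpha,1]$. Let $u^n$ minimise $J^\omega$ up to $o(1)$ among controls with $v_t=P_t^nv_t$. Then $\operatorname{Law}\Theta_1\to\pi_{\alpha/\omega}$ in $W_2$ as $n\to\infty$. In particular, $\omega=r/d$ recovers the posterior, even when $r=1$.*

For these targets, the bias thus comes from the objective and not from a lack of expressivity. The correction resembles the down-weighting of the KL term in Bayesian deep learning (Wenzel et al., 2020), with a weight determined by the architecture.

## 4 Worked Examples

**Two parameters and one unit.** Let $d=2$, $r=1$ and $s_1\le s_2$. Then $k_1=s_1+\tau$ and $k_2=s_2$ until $\tau=s_2-s_1$. Afterwards both equal $(s_1+s_2+\tau)/2$. Theorem 3 gives the variance inflation factors
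$$1+\frac{s_1}{s_2}\qquad\text{and}\qquad3-\frac{s_1}{s_2},$$
and the gap $\ln\frac N{4s_2}+\frac12\big(1-\frac{s_1}{s_2}\big)+o(1)$.

**Isotropic likelihood.** Let $\sigma=1$ and $\ell(\theta)=h|\theta|^2/2$. The posterior variance is $1/(1+h)$, while the optimal width-$r$ variance is $1/(1+hr/d)$. If $1\ll h\ll d/r$, the posterior concentrates while the sampler keeps almost all of the prior variance.

At $h=d/r$, the right side of Theorem 4 equals $d$. The left side tends to $(1-2^{-1/2})d$ along minimising sequences. The term $\sqrt{r\ell_0}$ is therefore sharp up to a constant.

## 5 Discussion and Future Directions

Under the N-SFS objective, depth cannot replace the width of the read-out layer. In regular models, the optimised objective carries the penalty $\frac{d^2}{2r}\ln N$ where the evidence carries $\frac d2\ln N$. This matters if the objective is used to compare models.

Our results do not cover a narrow layer followed by a wide one. They also do not cover a drift with a full-rank skip connection or score term, such as that of Zhang and Chen (2022), and they give a reason to include such terms. We have not determined the analogue of Theorem 3 for singular models.

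## Appendix A: Switching Between Subspaces

Let $M_t$ be a measurable family of matrices, diagonal in a fixed orthonormal basis, with $0\preceq M_t\preceq I$ and $\operatorname{tr}M_t=r$. A *switching schedule* for $M$ is a piecewise constant family $P^n_t$ of rank-$r$ coordinate projections such that $P^n-M$ integrates to zero over each block $[j/n,(j+1)/n]$.

Such schedules exist because the vertices of $\{a\in[0,1]^d:\sum_i a_i=r\}$ are $0/1$ vectors. The cyclic schedule is a switching schedule for $M=\alpha I$. Write $t^-$ for the last switching time or block endpoint not exceeding $t$.

**Lemma 1.** *Let $y:[0,1]\times\mathbb R^d\to\mathbb R^d$ be continuous and uniformly Lipschitz in space, and let $m\in\mathbb R^d$. Let*
$$dX_t=(m-M_tY_t)\,dt+dB_t,\qquad X_0=0,\qquad Y_t=y(t,X_t),$$
*and suppose that $\mathbb EY_t=0$. The EM controls $u^n_t=m-P^n_t\,y(t^-,\Theta^n_{t^-})$ belong to $\mathcal U_r$ and satisfy*
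$$\Theta^n_1\to X_1\text{ in }L^2,\qquad\int|\bar u^n|^2\to|m|^2,\qquad\mathbb E\int|v^n|^2\to\int\operatorname{tr}(M_t\operatorname{Cov}Y_t)\,dt .$$

*Proof.* The map $t\mapsto Y_t$ is uniformly continuous in $L^2$. Since $P^n-M$ integrates to zero on each block,
$$\epsilon_n=\sup_t\Big\|\int_0^t(P^n_sY_{s^-}-M_sY_s)\,ds\Big\|_{L^2}\to0 .$$
Subtracting the two equations gives
$$\|\Theta^n_t-X_t\|_{L^2}\le\epsilon_n+\operatorname{Lip}(y)\int_0^t\|\Theta^n_{s^-}-X_{s^-}\|_{L^2}\,ds .$$
By Grönwall's inequality, the left side tends to zero uniformly in $t$. Hence $u^n-(m-P^nY)\to0$ in $L^2(dt\otimes\mathbb P)$. Finally, $\mathbb E|P^n_tY_t|^2=\operatorname{tr}(P^n_t\operatorname{Cov}Y_t)$, and $\operatorname{Cov}Y_t$ is continuous in $t$. ∎

## Appendix B: Tempering Results

Assume (1), fix $\omega\in[\alpha,1]$, and set $\beta=\alpha/\omega$. Define
$$V(t,x)=-\beta^{-1}\ln\mathbb Ee^{-\beta g(x+B_1-B_t)} .$$
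It solves $\partial_tV+\frac12\Delta V=\frac\beta2|\nabla V|^2$ and is convex in $x$ by Prékopa's theorem. Its Hessian is a weighted mean of $\nabla^2g$ minus $\beta$ times a covariance matrix. Thus $0\preceq\nabla^2V\preceq\kappa'I$.

For $\beta<1$, completing a square gives
$$F_\beta(\mu)=\min_m\Big\{\frac{|m|^2}{2(1-\beta)}+\int g\,d\mu+\frac1\beta D_{\rm KL}(\mu\|\mathcal N(m,I))\Big\},$$
with the minimum at $m=(1-\beta)\bar\mu$. By the Gibbs variational principle, minimising first over $\mu$ leaves the strongly convex function $|m|^2/(2(1-\beta))+V(0,m)$. This proves the description of $\pi_\beta$ in Section 2.1, and shows that
$$m_\beta=-(1-\beta)c,\qquad c:=\nabla V(0,m_\beta).$$
The same identities hold for $\beta=1$, with $m_1=0$.

Let $\xi$ be the Föllmer process
$$d\xi_t=-\beta\nabla V(t,\xi_t)\,dt+dB_t,\qquad\xi_0=m_\beta .$$
It has a strong solution, and $\xi_1\sim\pi_\beta$ (Föllmer, 1985; Dai Pra, 1991).

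Put $G_t=\nabla V(t,\xi_t)-c$ and $C_t=\operatorname{Cov}G_t$. Itô's formula gives $dG_t=\nabla^2V\,dB_t$. So $G$ is a centred square-integrable martingale, and
$$\nabla g(\xi_1)=c+G_1,\qquad\xi_1=-c-\beta\int G_t\,dt+B_1 .$$
Itô's formula for $V$ gives
$$D_{\rm KL}(\pi_\beta\|\mathcal N(m_\beta,I))=\beta\big(V(0,m_\beta)-\mathbb Eg(\xi_1)\big)=\frac{\beta^2}2\Big(|c|^2+\int\operatorname{tr}C_t\,dt\Big).$$
Since $\bar\pi_\beta=-c$ and $\bar\pi_\beta-m_\beta=-\beta c$, it follows that
$$F_\beta(\pi_\beta)=\mathbb Eg(\xi_1)+\frac12|c|^2+\frac\beta2\int\operatorname{tr}C_t\,dt. \tag{3}$$

**Lemma 2.** *(i) For any switching schedule for $\alpha I$, there are EM controls with $v^n=P^nv^n$ and $J^\omega(u^n)\to F_\beta(\pi_\beta)$.*

*(ii) If $v_t=P_tv_t$ for deterministic orthogonal projections $P_t$, then*
$$J^\omega(u)\ge F_\beta(\pi_\beta)-\frac1{2\omega}\int\operatorname{tr}\big((P_t-\alpha I)C_t\big)dt+\frac\kappa2\,\mathbb E|\Theta_1-\xi_1|^2 .$$

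*Proof.* (i) Apply Lemma 1 with $M=\alpha I$, $m=-c$ and
$$y(t,x)=\omega^{-1}\big(\nabla V(t,x+(1-t)m_\beta)-c\big).$$
Then $X_t=\xi_t-(1-t)m_\beta$ and $Y=G/\omega$. Since $g$ has quadratic growth, $\mathbb Eg(\Theta_1^n)\to\mathbb Eg(\xi_1)$. The limit of $J^\omega(u^n)$ is therefore (3).

(ii) Strong convexity gives
$$g(\Theta_1)\ge g(\xi_1)+\langle c+G_1,\Theta_1-\xi_1\rangle+\frac\kappa2|\Theta_1-\xi_1|^2 .$$
We have $\Theta_1-\xi_1=\int(\bar u+c)+\int(v+\beta G)$. By the martingale property, the inner product has expectation
$$\int\Big(\langle c,\bar u_t\rangle+|c|^2+\mathbb E\langle P_tG_t,v_t\rangle+\beta\operatorname{tr}C_t\Big)dt .$$
Now add the two energy terms and use
$$\tfrac12|\bar u|^2+\langle c,\bar u\rangle\ge-\tfrac12|c|^2,\qquad\tfrac\omega2|v|^2+\langle PG,v\rangle\ge-\tfrac1{2\omega}|PG|^2 .$$
Comparison with (3) proves the claim. ∎

*Proof of Theorem 1.* Take $\omega=1$. Lemma 2(i) gives the upper bound.

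In case (a), the coordinates of $\xi$ are independent and identically distributed, so $C_t$ is a multiple of $I$. In case (b), uniqueness makes $m_\alpha$ a fixed vector of the group, so $m_\alpha=0$. The law of $\xi$ is then invariant, and so are the eigenspaces of $C_t$. Again $C_t$ is a multiple of $I$.

For $u\in\mathcal U_r$, let $P_t$ project onto the range of $\operatorname{Cov}u_t$. Then $v_t=P_tv_t$ and $\operatorname{tr}((P_t-\alpha I)C_t)\le0$. Lemma 2(ii) completes the proof. ∎

*Proof of Corollary 1.* Since $C_t$ is continuous, $\int\operatorname{tr}((P^n_t-\alpha I)C_t)\,dt\to0$. Lemma 2(i) gives $J^\omega(u^n)\le F_\beta(\pi_\beta)+o(1)$. Lemma 2(ii) then forces $\mathbb E|\Theta_1-\xi_1|^2\to0$. ∎

## Appendix C: Gaussian Results

### C.1 The Optimal Schedule

**Lemma 3.** *Let $S=\operatorname{diag}(s_i)$.*

*(i) Each $a_i$ is nondecreasing and $1$-Lipschitz.*

*(ii) Let $K^*=\operatorname{diag}(k_i(\tau))$ and $K=S+A$, where $0\preceq A\preceq\tau I$ and $\operatorname{tr}A\le r\tau$. Then*
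$$\operatorname{tr}K^{-1}-\operatorname{tr}(K^*)^{-1}\ge\big\|S^{1/2}\big(K^{-1}-(K^*)^{-1}\big)\big\|_F^2 .$$

*(iii) For large $\tau$, every $k_i(\tau)$ equals $\bar s+\alpha\tau$, where $\bar s=\frac1d\sum_i s_i$. Moreover,*
$$\sum_is_i\int_0^\infty k_i^{-2}\,d\tau=\frac{d^2}r .$$

*Proof.* (i) Let $\nu$ be a level for $\tau$, and raise the cap from $\tau$ to $\tau+\eta$. At most $r$ of the $a_i(\tau)$ equal $\tau$, so at level $\nu$ the sum increases by at most $r\eta$. At least $r$ of them are positive, so at level $\nu+\eta$ it increases by at least $r\eta$. Hence some level for $\tau+\eta$ lies in $[\nu,\nu+\eta]$. This gives $0\le a_i(\tau+\eta)-a_i(\tau)\le\eta$.

(ii) If $k_i<\nu$, then $a_i=\tau\ge A_{ii}$. If $k_i>\nu$, then $a_i=0\le A_{ii}$. Therefore
$$\operatorname{tr}\big((K^*)^{-2}(K-K^*)\big)=\sum_i(k_i^{-2}-\nu^{-2})(A_{ii}-a_i)+\nu^{-2}(\operatorname{tr}A-r\tau)\le0 .$$
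With $E=K^{-1}-(K^*)^{-1}$, expansion gives
$$\operatorname{tr}(EKE)=\operatorname{tr}K^{-1}-\operatorname{tr}(K^*)^{-1}+\operatorname{tr}\big((K^*)^{-2}(K-K^*)\big).$$
The claim follows because $K\succeq S$.

(iii) Since $0<\alpha<1$, the level $\bar s+\alpha\tau$ solves (2) for large $\tau$, with every $a_i\in(0,\tau)$.

Now let $\tau>0$ be a point where all the $a_i$ are differentiable. If $k_i\ne\nu$, the function $a_i(t)/t\in[0,1]$ has an extremum at $\tau$, so $a_i-\tau a_i'=0$. Also $\sum_i(a_i-\tau a_i')=0$. Together these give $\sum_i(a_i-\tau a_i')/k_i^2=0$, and so
$$\frac d{d\tau}\sum_i\frac\tau{k_i}=\sum_i\frac{s_i+a_i-\tau a_i'}{k_i^2}=\sum_i\frac{s_i}{k_i^2}.$$
Integrating over $(0,\infty)$ gives $d/\alpha=d^2/r$. ∎

From now on, write
$$K_t^*=\operatorname{diag}(k_i(1-t)),\qquad\Lambda^*=\frac12\int\operatorname{tr}(K^*_t)^{-1}dt,\qquad Q(\theta)=\frac12\langle\theta-\hat\theta,S^{-1}(\theta-\hat\theta)\rangle .$$

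### C.2 Upper Bound

Apply Lemma 1 with
$$M_t=\operatorname{diag}(a_i'(1-t)),\qquad m=z,\qquad y(t,x)=(K_t^*)^{-1}(x-tz).$$
The family $M$ is admissible by Lemma 3(i). Since $dK^*_t=-M_t\,dt$, we get
$$Y_t=\int_0^t(K_s^*)^{-1}dB_s,\qquad X_1=z+SY_1 .$$
Thus $X_1$ has the Gaussian law in Theorem 2. Itô's formula for $\frac12\langle Y,K^*Y\rangle$ gives
$$\frac12\mathbb E\int\langle Y,MY\rangle\,dt=\Lambda^*-\frac12\mathbb E\langle Y_1,SY_1\rangle .$$
Also $X_1-\hat\theta=S(Y_1-z)$, so $\mathbb EQ(X_1)=\frac12\langle z,Sz\rangle+\frac12\mathbb E\langle Y_1,SY_1\rangle$.

The variables $\Theta_1^n$ in Lemma 1 are Gaussian here. Hence $\mathbb Eg(\Theta^n_1)\to\mathbb Eg(X_1)$ for every continuous $g$ of at most exponential growth. For any such terminal cost,
$$J_r\le\tfrac12\langle\hat\theta,z\rangle+\Lambda^*+\mathbb E(g-Q)(X_1). \tag{4}$$

### C.3 Lower Bound

Let $u\in\mathcal U_r$, and let $P_t$ project onto the range of $\operatorname{Cov}u_t$. Split $u_t=b_t+w_t$, where $b_t=(I-P_t)u_t$ is deterministic and $w_t=P_tu_t$. Define
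$$K_t=S+\int_t^1P_s\,ds,\qquad x_t=\Theta_t-\hat\theta+\int_t^1b_s\,ds,\qquad y_t=K_t^{-1}x_t,$$
$$q_t=\tfrac12\langle x_t,y_t\rangle,\qquad e_t=w_t+P_ty_t,\qquad\lambda_t=\tfrac12\operatorname{tr}K_t^{-1}.$$
Then $dx=w\,dt+dB$ and $q_1=Q(\Theta_1)$. Using $dK^{-1}=K^{-1}PK^{-1}dt$, we obtain
$$dq=\big(\tfrac12|e|^2-\tfrac12|w|^2+\lambda\big)dt+\langle y,dB\rangle,\qquad dy=K^{-1}(e\,dt+dB). \tag{5}$$
With $\tilde B_t=B_t+\int_0^te_s\,ds$, the second equation gives
$$S^{-1/2}(\Theta_1-z)=S^{1/2}(y_0+z)+\int S^{1/2}K_t^{-1}\,d\tilde B_t. \tag{6}$$
Here $y_0$ and $K$ are deterministic. By integration by parts, the integral is a fixed linear functional of the path $\tilde B$.

Put $D=\frac12\int|b|^2+q_0$ and $\Lambda=\int\lambda$. From $K_0y_0=x_0$ and $b_t\perp P_ty_0$,
$$\hat\theta=\int(b_t-P_ty_0)\,dt-Sy_0,\qquad D=\frac12\int|b_t-P_ty_0|^2dt+\frac12\langle y_0,Sy_0\rangle .$$
Completing squares yields
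$$D-\tfrac12\langle\hat\theta,z\rangle=\frac12\int|b_t-P_ty_0-z|^2dt+\frac12|S^{1/2}(y_0+z)|^2 .$$
Combining this with Lemma 3(ii), we obtain
$$D+\Lambda\ge\tfrac12\langle\hat\theta,z\rangle+\Lambda^*+\tfrac12|S^{1/2}(y_0+z)|^2+\tfrac12\int\big\|S^{1/2}\big(K_t^{-1}-(K^*_t)^{-1}\big)\big\|_F^2\,dt. \tag{7}$$

We also use Föllmer's entropy inequality (see Lehec, 2013). For any control $e$, the law of $B+\int_0^\cdot e$ has relative entropy at most $\frac12\mathbb E\int|e|^2$ with respect to Wiener measure $\mathbb W$. By Pinsker's inequality,
$$\Big\|\operatorname{Law}\Big(B+\int_0^\cdot e\Big)-\mathbb W\Big\|_{\rm TV}^2\le\frac14\,\mathbb E\int|e|^2. \tag{8}$$

*Proof of Theorem 2.* For $g=Q$, equation (5) gives
$$J(u)=D+\Lambda+\frac12\mathbb E\int|e|^2 .$$
Together with (4) and (7), this identifies $J_r$.

Along a minimising sequence, $\mathbb E\int|e|^2$ and both remainders in (7) tend to zero. By (8), replacing $\tilde B$ by $B$ in (6) changes the law by $o(1)$ in total variation. The resulting Gaussian has mean tending to zero and covariance tending to $\int S^{1/2}(K_t^*)^{-2}S^{1/2}dt$. This matrix is positive definite, so convergence holds in total variation. ∎

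## Appendix D: Regular Models

*Proof of Theorem 3.* The cost is only locally quadratic, and a control might save energy by abandoning rare trajectories. We exclude this using a bounded transform of the process $q_t$ from Appendix C.3. Constants below do not depend on $N$.

**Step 1: reduction.** We have $g=NL_N+g_0$, where $g_0$ is a fixed polynomial of degree at most two. Since the prior is a nondegenerate Gaussian, $g_0\ge-\frac{1-\varepsilon}2|\theta|^2-C$ for some $\varepsilon\in(0,1)$.

By (R1), $g$ has a local minimiser $\hat\theta\to\theta_0$, and $\hat\theta-\hat\theta_N=O(1/N)$. Adding a constant to $g$ does not change the gap, so assume $g(\hat\theta)=0$. Put
$$Q_N(\theta)=\frac N2\langle\theta-\hat\theta,\mathcal I(\theta-\hat\theta)\rangle,\qquad R=(\ln N)^3 .$$

Taylor's theorem gives $g=(1+o(1))Q_N$ uniformly on $\{Q_N\le4R\}$. It also gives $Q_N/2\le g\le2Q_N$ on a small fixed ball around $\theta_0$. Outside this ball, (R2) gives $g\ge2cN-\frac{1-\varepsilon}2|\theta|^2$ for some $c>0$. Hence, for some $\eta_N\to0$ and all $\theta$,
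$$g(\theta)\ge\min\{(1-\eta_N)Q_N(\theta),R\}-\Big(\frac{1-\varepsilon}2|\theta|^2-cN\Big)_+. \tag{9}$$
Laplace's method gives
$$\ln\mathcal Z=-\tfrac12|\hat\theta|^2-\tfrac12\ln\det(N\mathcal I)+o(1). \tag{10}$$

The allocation (2) is homogeneous in $(s,\tau)$. So for $S=\mathcal I^{-1}/n$, with $n>0$ real,
$$\Lambda^*=\Lambda_n:=\frac12\sum_i\int_0^n\frac{d\tau}{k_i},\qquad\int S^{1/2}(K_t^*)^{-2}S^{1/2}dt=\operatorname{diag}\Big(s_i\int_0^n\frac{d\tau}{k_i^2}\Big). \tag{11}$$
By Lemma 3(iii), $\Lambda_n-\frac{d^2}{2r}\ln n$ converges as $n\to\infty$.

**Step 2: upper bound.** Use (4) with $S=\mathcal I^{-1}/N$. The Gaussian vector $\sqrt N(X_1-\hat\theta)$ has mean tending to zero and covariance tending to $\Sigma_r$.

On the fixed ball, $(g-Q_N)(X_1)$ tends to zero in probability and is dominated by the uniformly integrable $Q_N(X_1)$. The complement has exponentially small probability, so it contributes $o(1)$ by (R3) and Cauchy-Schwarz. Thus
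$$J_r\le\tfrac12|\hat\theta|^2+\Lambda_N+o(1). \tag{12}$$

**Step 3: distant trajectories.** Since $(1-\varepsilon)|\Theta_1|^2\le(1-\frac\varepsilon2)\int|u|^2+C|B_1|^2$, inequality (9) gives
$$J(u)\ge\frac\varepsilon4\,\mathbb E\int|u|^2-C$$
for every control. Let $u=u^N\in\mathcal U_r$ satisfy $J(u)\le J_r+o(1)$. By (12), $\mathbb E\int|u|^2=O(\ln N)$.

Use the notation of Appendix C.3 with $S=\mathcal I^{-1}/n$ and $n=(1-\eta_N)N$. Then $q_1=(1-\eta_N)Q_N(\Theta_1)$. Also $|x_0|=O(\sqrt{\ln N})$, which is below $N^{1/4}$ for large $N$. Considering the last time at which $|x_t|\le N^{1/4}$, we get
$$|\Theta_1|\le|\hat\theta|+N^{1/4}+2\sup_t|B_t|+\int\mathbf 1_{\{|x_t|\ge N^{1/4}\}}|w_t|\,dt .$$
Squaring and applying Young's inequality gives
$$\mathbb E\Big(\frac{1-\varepsilon}2|\Theta_1|^2-cN\Big)_+\le\frac{1-\varepsilon/2}2\,\mathbb E\int\mathbf 1_{\{|x_t|\ge N^{1/4}\}}|w_t|^2dt+o(1),$$
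because $\mathbb E\big(C\sqrt N+C\sup_t|B_t|^2-cN\big)_+\to0$.

Define
$$\psi(q)=R\big(1-\exp(-q/R)\big)\le\min\{q,R\}.$$
Since $K_t\preceq2I$, the event $|x_t|\ge N^{1/4}$ implies $q_t\ge\sqrt N/4$, and hence $\psi'(q_t)\le\varepsilon/2$ for large $N$. The preceding bound is therefore at most $\frac12\mathbb E\int(1-\psi'(q_t))|w_t|^2dt+o(1)$. By (9),
$$J(u)\ge\frac12\int|b|^2+\mathbb E\Psi_1-o(1),\qquad\Psi_t:=\psi(q_t)+\frac12\int_0^t\psi'(q_s)|w_s|^2ds. \tag{13}$$
In particular, $\mathbb E\Psi_1=O(\ln N)$.

**Step 4: lower bound.** By (5), the drift of $\Psi$ is
$$\tfrac12\psi'|e|^2+\lambda\psi'+\tfrac12\psi''|y|^2 .$$
Its martingale part is square integrable. We have $|y|^2\le4\lambda q$, and $s\exp(-s)\le1-\exp(-s)$ for $s\ge0$. Consequently
$$\lambda\psi'+\tfrac12\psi''|y|^2\ge\lambda\exp(-q/R)\Big(1-\frac{2q}R\Big)\ge\lambda\Big(1-\frac{3\psi}R\Big)\ge\lambda\Big(1-\frac{3\Psi}R\Big).$$
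Let $\rho_t=\exp(\frac3R\int_0^t\lambda_s\,ds)$, which is deterministic and at least $1$. Then $\rho_t\Psi_t$ is a nonnegative submartingale, and
$$\rho_1\mathbb E\Psi_1\ge\psi(q_0)+\frac R3(\rho_1-1)+\frac12\mathbb E\int\psi'(q_t)|e_t|^2dt. \tag{14}$$

Dividing by $\rho_1$ shows that $1-\rho_1^{-1}=O((\ln N)^{-2})$. Hence $\rho_1\mathbb E\Psi_1=\mathbb E\Psi_1+o(1)$. It also follows that $\psi(q_0)=O(\ln N)$, so $q_0=O(\ln N)$ and $\psi(q_0)=q_0-o(1)$. Finally, $\frac R3(\rho_1-1)\ge\Lambda$. Thus (13) and (14) give
$$J(u)\ge D+\Lambda+\frac12\mathbb E\int\psi'(q_t)|e_t|^2dt-o(1).$$

Now apply (7), using $\langle\hat\theta,z\rangle=|\hat\theta|^2+o(1)$ and $\Lambda_n=\Lambda_N+o(1)$. This matches (12), and with (10) it proves the formula for the gap. It also shows that both remainders in (7), and $\mathbb E\int\psi'|e|^2$, tend to zero.

**Step 5: the limit law.** Doob's inequality gives
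$$\mathbb P\Big(\sup_tq_t>R\Big)\le\frac{\rho_1\mathbb E\Psi_1}{\psi(R)}\to0 .$$
Since $\psi'\ge1/3$ on $[0,R]$, we have $\mathbb E\int|e_t|^2\mathbf 1_{\{q_t\le R\}}dt\to0$. This truncated control agrees with $e$ with probability tending to one. Applying (8) to it shows that $\operatorname{Law}\tilde B\to\mathbb W$ in total variation.

By (6), (11) and the vanishing remainders in (7), $S^{-1/2}(\Theta_1-z)$ converges in total variation to
$$\mathcal N\Big(0,\operatorname{diag}\Big(s_i\int_0^\infty k_i^{-2}d\tau\Big)\Big).$$
Since $n/N\to1$ and $z-\hat\theta_N=O(1/N)$, this is the stated limit.

The trace identity is Lemma 3(iii). Finally, $k_i\le s_i+\tau$, with strict inequality for large $\tau$, so $\Sigma_r\succ\mathcal I^{-1}$. ∎

## Appendix E: High-Dimensional Models

*Proof of Theorem 4.* For a centred square-integrable vector $\zeta$, define $T_\zeta:\mathbb R^d\to L^2(\mathbb P)$ by $T_\zeta a=\langle a,\zeta\rangle$. Its singular values are the principal standard deviations of $\zeta$.

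Put $H=\int v_t\,dt$ and $\mathcal E=\mathbb E\int|v|^2$, so that $\Theta_1-\mathbb E\Theta_1=B_1+H$. Mirsky's inequality (1960) bounds the $\ell_1$ distance between the ordered singular values of two finite-rank operators by the nuclear norm of their difference. Each $T_{v_t}$ has rank at most $r$, so
$$\sum_i|\mathrm{sd}_i-1|\le\|T_H\|_*\le\int\|T_{v_t}\|_*\,dt\le\sqrt r\int\big(\mathbb E|v_t|^2\big)^{1/2}dt\le\sqrt{r\mathcal E}. \tag{15}$$

It remains to bound $\mathcal E$. Let $P_t$ project onto the range of $\operatorname{Cov}u_t$. Then
$$\mathbb E\langle B_1,H\rangle=\int\mathbb E\langle P_tB_1,v_t\rangle\,dt\le\sqrt{r\mathcal E},$$
and hence
$$\mathbb E|\Theta_1|^2\le\int|\bar u|^2+d+2\sqrt{r\mathcal E}+\mathcal E .$$
Up to a constant, $g=\ell-\frac12(1-\sigma^{-2})|\theta|^2$. Since $\ell\ge0$,
$$0\ge J(u)-J(0)\ge\frac{\mathcal E}{2\sigma^2}-(1-\sigma^{-2})\sqrt{r\mathcal E}-\ell_0 .$$
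Therefore $\sqrt{\mathcal E}\le\sigma\sqrt{2\ell_0}+2(\sigma^2-1)\sqrt r$. Substitution in (15) completes the proof. ∎

## References

- Brennan, Bigoni, Zahm, Spantini, Marzouk (2020). Greedy inference with structure-exploiting lazy maps. *NeurIPS*.
- Dai Pra (1991). A stochastic control approach to reciprocal diffusion processes. *Appl. Math. Optim.*
- Föllmer (1985). An entropy approach to the time reversal of diffusion processes. *Stochastic Differential Systems*.
- Horvath, Lam, Sethi (1977). A level algorithm for preemptive scheduling. *J. ACM*.
- Kappen (2005). Linear theory for control of nonlinear stochastic systems. *Phys. Rev. Lett.*
- Karimian, Mohades, Lederer (2026). How many directions must a truncated diffusion sampler retain? Matching bounds under power-law spectra. arXiv:2610.10640.
- Lehec (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Stat.*
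- Le Ny, Feron, Dahleh (2011). Scheduling continuous-time Kalman filters. *IEEE Trans. Automat. Control*.
- Mirsky (1960). Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.*
- Ruiz-Balet, Zuazua (2024). Control of neural transport for normalising flows. *J. Math. Pures Appl.*
- Smith, Trippe, Linderman (2026). Closing the approximation gap in simulation-free latent SDEs. arXiv:2606.16138.
- Tzen, Raginsky (2019). Theoretical guarantees for sampling and inference in generative models with latent diffusions. *COLT*.
- Vargas, Ovsianas, Fernandes, Girolami, Lawrence, Nüsken (2022). Bayesian learning via neural Schrödinger-Föllmer flows. *Statistics and Computing*; arXiv:2111.10510.
- Wang, Blei (2019). Frequentist consistency of variational Bayes. *JASA*.
- Warga (1972). *Optimal Control of Differential and Functional Equations*. Academic Press.
- Wenzel et al. (2020). How good is the Bayes posterior in deep neural networks really? *ICML*.
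- Zahm, Cui, Law, Spantini, Marzouk (2022). Certified dimension reduction in nonlinear Bayesian inverse problems. *Math. Comp.*
- Zhang, Chen (2022). Path integral sampler: a stochastic control approach for sampling. *ICLR*.
- Zhang, Yang (2023). Bayesian model selection via mean-field variational approximation. arXiv:2312.10607.
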